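\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\x{\mathbf{x}}
\def\p{\mathbf{p}}
\def\q{\mathbf{q}}
\def\v{\mathbf{v}}
\def\A{\mathbf{A}}
\def\C{\mathbf{C}}
\def\H{\mathbf{H}}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\om{\mathbf{\Omega}}
\def\lf{\underline{f}}
\def\uf{\overline{f}}

\begin{document}
\title[Convergence of the tri-diagonal hierarchy]{Convergence of the
tri-diagonal hierarchy from one elementary inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lasserre showed that the minimum and the maximum of a continuous function on
a compact set are the limits of the extreme eigenvalues of a sequence of
tri-diagonal moment matrices. We give a self-contained proof in which
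convergence is obtained by integrating one pointwise inequality,
$t(1+t)^{2r}\geq 2r\max(t,0)^2-1$ for $t\geq-1$. The proof uses no result on
the moment problem, no polynomial approximation, no quadrature and no limit
of $L^p$ norms.
\end{abstract}
\maketitle

\section{Introduction}

This note gives a short proof of the main theorem of Lasserre
\cite[Theorem 2.3]{lass-tri}. That theorem recovers the extreme values of a
continuous function $f$ from the integrals of its powers, as limits of
eigenvalues of Hankel pencils or, after a change of basis, of tri-diagonal
matrices. We prove all of its assertions, for every continuous function,
every compact set and every finite reference measure of full support.

\subsection*{Background}
Throughout, $\om\subset\R^n$ is nonempty and compact, $f:\om\to\R$ is
continuous, $\lambda$ is a finite Borel measure with support $\om$, and
\[\lf:=\min_{\x\in\om}f(\x),\qquad \uf:=\max_{\x\in\om}f(\x).\]
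The bounds $\tau^\ell_r\geq\lf$ and $\tau^u_r\leq\uf$ of \cite{lass-tri} are
recalled in \eqref{def-l}--\eqref{def-u}. The substance of the theorem is
that they converge to $\lf$ and $\uf$. We know of four ways to obtain this.

\smallskip
\emph{The moment problem.} The proof in \cite{lass-tri} invokes
\cite[Theorem 3.3]{lass-pams}, which in turn invokes the characterization of
moment sequences of measures on a half-line.

\emph{Polynomial approximation.} By the Weierstrass theorem one may test the
moment matrices on continuous bump functions; see
\cite[Remark 3.3]{lass-siopt}. Combined with Gauss quadrature, this is also
the classical way to locate zeros of orthogonal polynomials
\cite[Theorem 6.1.1]{szego}.

\emph{Peaked densities.} One constructs a sum of squares concentrated near
the optimum and estimates the numerator and the denominator of a Rayleigh
quotient. Under geometric assumptions this yields rates; see de Klerk and
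Laurent \cite{annealing} and Slot and Laurent \cite{slot-laurent}.

\emph{Growth of moments.} One tests on powers, compares ratios of
consecutive moments with roots of moments, and shows that $L^p$ norms tend
to the sup norm. Arguments of this kind appear in Escribano et al.\
\cite[Proposition 2 and Corollary 5]{escribano}; see also Infusino et al.\
\cite{infusino}.

\subsection*{Contribution}
The note has two parts.

\smallskip
{\bf I.} We prove convergence in a few lines. If $a$ is the limit of the
bounds $\tau^\ell_r$ and $u$ is a small positive multiple of $a-f$, then
testing the $r$-th matrix inequality on $(1+u)^r$ gives
\[2r\int \max(u,0)^2\,d\lambda\ \leq\ \lambda(\om)\qquad\forall r\in\N,\]
so that $f\geq a$ on $\om$. The fourth approach above is the closest to this
one. Testing on powers is not our idea: it underlies the power method and
the analysis of Krylov subspaces \cite{parlett}. The simplification comes
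from normalizing the power to equal $1$ at the level $f=a$, after which a
pointwise inequality replaces all the asymptotic analysis. We have not met
the argument in this form in the literature.

\smallskip
{\bf II.} For completeness we also prove the eigenvalue formulas, finite
convergence and the tri-diagonal form, including the case of a singular
moment matrix. This part is standard linear algebra.

\section{Main result}

\subsection{Notation, definitions and preliminary results}
Let $\N=\{0,1,2,\ldots\}$ and $t_+=\max(t,0)$. We write $\R[x]_r$ for the
univariate polynomials of degree at most $r$. For $p\in\R[x]_r$, the vector
$\p\in\R^{r+1}$ lists its coefficients and $p(f)$ is the function
$p\circ f$ on $\om$. Since ${\rm supp}(\lambda)=\om$, we have
$\lambda(\om)>0$ and, for every continuous function $g$ on $\om$,
\begin{equation}\label{support}
\int g^2\,d\lambda=0\quad\Longrightarrow\quad g=0\ \text{ on }\om,
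\end{equation}
because $\{g=0\}$ is then a closed set of full measure.

\subsection*{Generalized eigenvalue}
Let $\A$ and $\C\succeq0$ be real symmetric matrices. We call $a\in\R$ a
generalized eigenvalue of $(\A,\C)$ if $\A\v=a\,\C\v$ for some $\v$ with
$\C\v\neq0$. The extreme ones are denoted by $\lambda_{\min}(\A,\C)$ and
$\lambda_{\max}(\A,\C)$. For $\C\succ0$ this is the usual definition. For
singular $\C$, it discards vectors in the common kernel of $\A$ and $\C$,
which would make every number an eigenvalue.

\subsection*{Moment and localizing matrices}
The pushforward $\#\lambda$ of $\lambda$ by $f$ has moments
$\#\lambda_k=\int f^k\,d\lambda$. Its moment and localizing matrices are
\[\H_r(\#\lambda)=(\#\lambda_{i+j})_{0\leq i,j\leq r},\qquad
\H_r(x;\#\lambda)=(\#\lambda_{i+j+1})_{0\leq i,j\leq r}.\]
Expanding the products shows that for $p,q\in\R[x]_r$,
\begin{equation}\label{forms}
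\begin{aligned}
\q^T\,\H_r(\#\lambda)\,\p&=\int p(f)\,q(f)\,d\lambda,\\
\q^T\,\H_r(x;\#\lambda)\,\p&=\int f\,p(f)\,q(f)\,d\lambda.
\end{aligned}
\end{equation}

\subsection{Main result}
For $r\in\N$, define
\begin{align}
\label{def-l}
\tau^\ell_r&=\sup\,\{\,a:\ \H_r(x;\#\lambda)\succeq a\,\H_r(\#\lambda)\,\},\\
\label{def-u}
\tau^u_r&=\inf\,\{\,a:\ a\,\H_r(\#\lambda)\succeq\H_r(x;\#\lambda)\,\}.
\end{align}

\begin{thm}[Lasserre \cite{lass-tri}]\label{main}
For every $r\in\N$,
\begin{equation}\label{chain}
\lf\,\leq\,\tau^\ell_{r+1}\,\leq\,\tau^\ell_r\,\leq\,\tau^u_r\,\leq\,
\tau^u_{r+1}\,\leq\,\uf.
\end{equation}
Moreover,
\begin{equation}\label{limits}
\lim_{r\to\infty}\tau^\ell_r=\lf,\qquad\lim_{r\to\infty}\tau^u_r=\uf,
\end{equation}
and for every $r\in\N$,
\begin{equation}\label{eig}
\begin{aligned}
\tau^\ell_r&=\lambda_{\min}(\H_r(x;\#\lambda),\H_r(\#\lambda)),\\
\tau^u_r&=\lambda_{\max}(\H_r(x;\#\lambda),\H_r(\#\lambda)).
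\end{aligned}
\end{equation}
\end{thm}

\begin{proof}
By \eqref{forms}, the constraint in \eqref{def-l} reads
\begin{equation}\label{test}
\int(a-f)\,p(f)^2\,d\lambda\ \leq\ 0\qquad\forall p\in\R[x]_r.
\end{equation}
This condition is closed in $a$ and is preserved when $a$ decreases, so it
holds exactly when $a\leq\tau^\ell_r$. In the same way,
$\tau^u_r(f)=-\tau^\ell_r(-f)$, so it suffices to treat $\tau^\ell_r$.

\smallskip
\emph{Proof of \eqref{chain}.} Condition \eqref{test} holds for $a=\lf$ and
becomes stronger as $r$ grows. With $p=1$ it forces
$a\leq m:=\int f\,d\lambda/\lambda(\om)$. Hence
$\lf\leq\tau^\ell_{r+1}\leq\tau^\ell_r\leq m$, and by symmetry
$m\leq\tau^u_r\leq\tau^u_{r+1}\leq\uf$.

\smallskip
\emph{Proof of \eqref{limits}.} For $t\geq-1$ and $r\in\N$,
\begin{equation}\label{key}
t\,(1+t)^{2r}\ \geq\ 2r\,t_+^2-1.
\end{equation}
Indeed, if $t\geq0$ then $(1+t)^{2r}\geq2rt$ by the binomial formula, and if
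$t\leq0$ then both factors on the left have modulus at most $1$.

Let $a:=\lim_r\tau^\ell_r\geq\lf$, and fix $D>0$ so large that
$u:=(a-f)/D\geq-1$ on $\om$. Since $a\leq\tau^\ell_r$, we may apply
\eqref{test} with $p(f)=(1+u)^r$. Together with \eqref{key} this gives
\begin{equation}\label{line}
0\ \geq\ \int u\,(1+u)^{2r}\,d\lambda\ \geq\
2r\int u_+^2\,d\lambda-\lambda(\om)\qquad\forall r\in\N.
\end{equation}
Thus $\int u_+^2\,d\lambda=0$. By \eqref{support}, $f\geq a$ on $\om$, and so
$a=\lf$.

\smallskip
\emph{Proof of \eqref{eig}.} By \eqref{support},
$\langle g,h\rangle:=\int gh\,d\lambda$ is an inner product on the
finite-dimensional space $V_r:=\{p(f):p\in\R[x]_r\}$. Let $J_r$ be the
symmetric operator on $V_r$ defined by
$\langle J_rg,h\rangle=\int fgh\,d\lambda$. Condition \eqref{test} says that
$J_r\succeq aI$. Therefore $\tau^\ell_r=\lambda_{\min}(J_r)$, and by symmetry
$\tau^u_r=\lambda_{\max}(J_r)$. Finally, by \eqref{forms}, the equation
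$\H_r(x;\#\lambda)\p=a\,\H_r(\#\lambda)\p$ means $J_r\,p(f)=a\,p(f)$, and
$\H_r(\#\lambda)\p\neq0$ means $p(f)\neq0$. So the generalized eigenvalues
of the pair are exactly the eigenvalues of $J_r$.
\end{proof}

This completes the proof of the main theorem. The rest of the note derives
its complements.

\begin{rem}[On compactness]
The choice of $D$ uses that $f$ is bounded above. Some condition of this
kind is needed. For $f(x)=x^2+x^6$ on $\R$ with a Gaussian measure, Slot and
Wiedmer \cite[Theorem 7]{slot-wiedmer} show that $\lim_r\tau^\ell_r>\lf$.
\end{rem}

\subsection{On finite convergence}
The next statement contains \cite[Lemma 2.4]{lass-tri}, which treats the
counting measure on a finite set.

\begin{lem}
One has $\tau^\ell_r=\lf$ if and only if $f$ takes at most $r+1$ values on
$\om$. The same condition characterizes $\tau^u_r=\uf$.
\end{lem}

\begin{proof}
Since $\tau^\ell_r=\lambda_{\min}(J_r)$, equality holds if and only if
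$\int(f-\lf)\,p(f)^2\,d\lambda=0$ for some $p\in\R[x]_r$ with $p(f)\neq0$.
By \eqref{support}, this means that $p$ vanishes on
$f(\om)\setminus\{\lf\}$ but not at $\lf$. Such a $p$ exists if and only if
$f(\om)\setminus\{\lf\}$ has at most $r$ points. For $\tau^u_r$, replace $f$
by $-f$.
\end{proof}

\subsection{Link with tri-diagonal matrices}
If $f$ takes more than $k$ values, then $p\mapsto p(f)$ is injective on
$\R[x]_k$. The Gram--Schmidt process then produces polynomials
$T_0,\ldots,T_k$, with $\deg T_j=j$, that are orthonormal for $\#\lambda$.
If $f(\om)$ is infinite, this applies to every $k$.

\begin{cor}
If $f$ takes more than $r$ values, then $\tau^\ell_r$ and $\tau^u_r$ are the
extreme eigenvalues of the matrix
$\left(\int x\,T_i\,T_j\,d\#\lambda\right)_{0\leq i,j\leq r}$, which is
tri-diagonal. If $f$ takes more than $r+1$ values, they are also the extreme
roots of $T_{r+1}$.
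\end{cor}

\begin{proof}
The matrix represents $J_r$ in the orthonormal basis $(T_j(f))_{j\leq r}$.
It is symmetric, and its $(i,j)$ entry vanishes for $j>i+1$ because then
$\deg(xT_i)<j$. Now allow complex coefficients. A number $a$ is an eigenvalue
of $J_r$ if and only if $(x-a)p$ is orthogonal to $\R[x]_r$ for some
$p\neq0$ of degree at most $r$. This says that $(x-a)p$ is a nonzero scalar
multiple of $T_{r+1}$, which can be arranged exactly when $T_{r+1}(a)=0$.
\end{proof}

\subsection*{Discussion}
It is worth comparing \eqref{line} with the usual treatment of powers. Let
$f$ be nonconstant and put $m_k:=\int(\uf-f)^k\,d\lambda$. Taking
$p(f)=(\uf-f)^r$ in \eqref{test} gives
$\uf-\tau^\ell_r\geq m_{2r+1}/m_{2r}$. One then shows that the ratios
$m_{k+1}/m_k$ increase, by the Cauchy--Schwarz inequality; that they have
the same limit as $m_k^{1/k}$; and that this limit is $\uf-\lf$, by
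localizing near a minimizer. Inequality \eqref{key} replaces these three
steps. No quotient is formed, no auxiliary level or neighborhood is chosen,
and no limit is taken under an integral sign.

\subsection*{Convergence rate}
The proof is quantitative as it stands. For nonconstant $f$, the computation
\eqref{line} with $a=\tau^\ell_r$ and $D=\uf-\lf$ gives
\[\int(\tau^\ell_r-f)_+^2\,d\lambda\ \leq\
\frac{(\uf-\lf)^2\,\lambda(\om)}{2r}\qquad\forall r\geq1,\]
with no further assumption on $f$, $\om$ or $\lambda$. Under a geometric
assumption, Slot and Laurent \cite{slot-laurent} proved that
$\tau^\ell_r-\lf=O(\log^2r/r^2)$. The Appendix recovers their rate by
changing the test polynomial.

\section{Appendix}

Nothing in this section is needed for Theorem \ref{main}. The rate is that
of \cite{slot-laurent}, and the use of Chebyshev polynomials follows their
needle polynomials and the classical analysis of the Lanczos method
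\cite{parlett}. The hypothesis below holds when $f$ is Lipschitz, $\lambda$
is Lebesgue measure on $\om$, and $\om$ satisfies
\cite[Assumption 1]{slot-laurent}. To see this, consider small balls
centered at a minimizer.

\begin{prop}
Let $D:=\uf-\lf>0$. Suppose that there are $\eta,N>0$ such that
$\lambda(\{f\leq\lf+Dt\})\geq\eta\,t^N$ for all $t\in[0,1]$. Then
$\tau^\ell_r-\lf=O(\log^2r/r^2)$.
\end{prop}

\begin{proof}
Put $u:=(\tau^\ell_r-f)/D\geq-1$ and
$\delta:=(\tau^\ell_r-\lf)/(2D)\in[0,1/2]$. The Chebyshev polynomial $C_r$
satisfies $|C_r|\leq1$ on $[-1,1]$ and
$C_r(y)\geq\frac12(y+\sqrt{y^2-1})^r$ for $y\geq1$. Hence
$u\,C_r(1+2u)^2\geq-1$ on $\om$. On the set $\{f\leq\lf+D\delta\}$ we have
$u\geq\delta$, and so
\[C_r(1+2u)\ \geq\ \tfrac12(1+2\sqrt\delta)^r\ \geq\ \tfrac12\,e^{r\sqrt\delta}.\]
Now \eqref{test}, with $a=\tau^\ell_r$ and $p(f)=C_r(1+2u)$, yields
\[\tfrac14\,\eta\,\delta^{N+1}e^{2r\sqrt\delta}\ \leq\ \lambda(\om).\]
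Thus either $\delta\leq r^{-2}$, or
$2r\sqrt\delta\leq\log\left(4\lambda(\om)\,r^{2N+2}/\eta\right)$.
\end{proof}

\section{Conclusion}

Convergence of the tri-diagonal hierarchy follows from one explicit test
polynomial in each degree and the inequality \eqref{key}. The only fact about
the reference measure that enters, besides its finiteness, is that a
continuous function whose square has zero integral vanishes on the support.
The remaining assertions of the theorem are finite-dimensional linear
algebra.

\begin{thebibliography}{99}

\bibitem{annealing}
E. de Klerk and M. Laurent,
\emph{Comparison of Lasserre's measure-based bounds for polynomial
optimization to bounds obtained by simulated annealing},
Math. Oper. Res. 43 (2018), 1317--1325.

\bibitem{escribano}
C. Escribano, R. Gonzalo and E. Torrano,
\emph{Smallest and largest generalized eigenvalues of large moment matrices
and some applications}, arXiv:2203.15453.

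\bibitem{infusino}
M. Infusino, S. Kuhlmann, T. Kuna and P. Michalski,
\emph{An intrinsic characterization of moment functionals in the compact
case}, arXiv:2204.05630.

\bibitem{lass-pams}
J. B. Lasserre,
\emph{Bounding the support of a measure from its marginal moments},
Proc. Amer. Math. Soc. 139 (2011), 3375--3382.

\bibitem{lass-siopt}
J. B. Lasserre,
\emph{A new look at nonnegativity on closed sets and polynomial
optimization}, SIAM J. Optim. 21 (2011), 864--885.

\bibitem{lass-tri}
J. B. Lasserre,
\emph{Connecting optimization with spectral analysis of tri-diagonal
matrices}, arXiv:1907.09784.

\bibitem{parlett}
B. N. Parlett,
\emph{The Symmetric Eigenvalue Problem}, SIAM, Philadelphia, 1998.

\bibitem{slot-laurent}
L. Slot and M. Laurent,
\emph{Near-optimal analysis of Lasserre's univariate measure-based bounds
for multivariate polynomial optimization},
Math. Program. 188 (2021), 443--460.

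\bibitem{slot-wiedmer}
L. Slot and M. Wiedmer,
\emph{Nonconvergence of a sum-of-squares hierarchy for global polynomial
optimization based on push-forward measures}, arXiv:2404.09710.

\bibitem{szego}
G. Szeg\H{o},
\emph{Orthogonal Polynomials}, 4th ed., Amer. Math. Soc. Colloq. Publ. 23,
Providence, RI, 1975.

\end{thebibliography}
\end{document}
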